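# Rank Stability and Rank Similarity of HITS on Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a product graph on $n$ nodes, node $i$ links to node $j$ with probability $h_ia_j$. Donato, Leonardi and Tsaparas proved that the HITS weights are stable when $\sigma=\|h\|_2\|a\|_2=\omega(\sqrt n)$, and that under a further degree condition they are close to the INDEGREE weights. We study how far these results extend from weights to rankings. Assume that $\sigma=\omega(\sqrt n)$ and that the link probabilities are bounded away from 1. We prove that (a) HITS is rank stable with high probability, and (b) for $\sqrt{n\ln n}\le\sigma\le n/3$, the number of link changes needed to reverse a constant fraction of all pairs is $\Theta(\min\{\sigma^2/\sqrt n,\,n\})$ for the worst $h$ and $a$. Statement (b) fails if links of probability 1 are allowed. Similarity does not extend to rankings. For every $\sigma$ that is $\omega(\sqrt n)$ and $o(n)$, we construct product graphs on which the two algorithms have asymptotically equal weight vectors but disagree on half of all pairs. Under our assumptions, one half is the largest possible fraction.

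## 1 Introduction

A Link Analysis Ranking algorithm computes an authority weight for every page, but its users see only the resulting order. Most of the theory concerns the weights. A guarantee on the weights need not say anything about the order, since many pages can have almost equal weights.

Borodin et al. [3] formalized both points of view and showed that, on unrestricted graphs, Kleinberg's HITS algorithm [8] is unstable in both senses. Donato, Leonardi and Tsaparas [6] obtained positive results for the weights on *product graphs*, where the link $(i,j)$ is present with probability $h_ia_j$. They showed that HITS is stable if $\sigma=\|h\|_2\|a\|_2=\omega(\sqrt n)$. With an additional condition on the expected in-degrees, it is also similar to INDEGREE. They left rank similarity open, expecting it to lie beyond the reach of perturbation theory.

**Our contribution.** We show that the stability theorem of [6] extends to rankings, up to a limit that we determine, and that the similarity theorem does not. Let $\sigma=\omega(\sqrt n)$.

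- If the link probabilities are bounded away from 1, HITS is rank stable with high probability. If also $\sigma\ge\sqrt{n\ln n}$, an adversary who sees the graph and changes $o(\min\{\sigma^2/\sqrt n,n\})$ links affects the order of only $o(n^2)$ pairs (Theorem 2). We need no separation between the $a_j$ and no minimum degree.
- This bound is optimal for every such $\sigma\le n/3$ (Theorem 3). The argument of [6] shows that the weights withstand $o(\sigma^2)$ changes, so the ranking can be at least $\sqrt n$ times more fragile than the weights.
- The restriction on the link probabilities is needed for this bound. At $\sigma=\Theta(n^{3/4})$ the bound is $o(n)$, but without the restriction $\omega(n^{1/4})$ changes can suffice to reverse a constant fraction of the pairs (Theorem 4).
- For every $\sigma=o(n)$ there are product graphs, satisfying all assumptions of [6], on which INDEGREE orders almost all pairs according to $a$, while HITS gets half of them wrong (Theorem 5). This answers the rank similarity question negatively for these two algorithms.

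## 2 Related Work

### 2.1 Stability of weights and of rankings

Ng, Zheng and Jordan [10] related the stability of the HITS weights to the eigengap. Borodin et al. [3] defined rank stability and rank similarity, and showed that INDEGREE is rank stable while HITS is not. Lempel and Moran [9] extended the negative results to authority-connected graphs. Our lower bounds share with these constructions the idea that a few nodes can control the order of many. Here that structure has to arise in a random graph with a large eigengap.

### 2.2 Eigenvectors of random graphs

The analysis of HITS on product graphs began with Azar et al. [2]. Later work includes concentration of eigenvector centrality by Dasaratha [5] and entrywise eigenvector estimates by Abbe et al. [1]. Shen and Kolaczyk [11] prove that the top nodes under eigenvector centrality survive random edge noise, given a gap in their weights. Such estimates fix the order of two nodes once their weights are known to be far enough apart. We have to prove this separation, even for nodes with equal parameters and bounded degree. To our knowledge, no rank stability theorem for HITS on general product graphs was known.

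We borrow two techniques. One is the leave-one-out method, as used in [1]. The other is Chatterjee's method [4] of proving fluctuations through a perturbation that is small in total variation.

## 3 The theoretical framework

Let $h,a\in[0,1]^n$. A graph $G$ from the class $\mathcal G_n^p(h,a)$ has an adjacency matrix $W$ whose $n^2$ entries are independent, with $\Pr[W_{ij}=1]=h_ia_j$. We write $W=ha^T+R$, and denote column $j$ of $W$ by $w_j$ and row $i$ by $W_i$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Set
$$\sigma=\|h\|\|a\|,\quad \hat h=h/\|h\|,\quad \hat a=a/\|a\|,\quad H=\|h\|_1,\quad A=\|a\|_1,\quad \Lambda=1+\frac{n\ln n}{\sigma^2}.$$

Let $s$ be the largest singular value of $W$, let $u,v$ be nonnegative unit left and right singular vectors for it, and let $B=WW^T$. HITS outputs $v$, so $sv_j=w_j\cdot u$. INDEGREE outputs the in-degrees $d_j$. Primes and other superscripts denote the same objects for other matrices.

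Following [3], the *weak rank distance* $d^{(0)}(x,y)$ is the fraction of pairs $j<l$ with $(x_j-x_l)(y_j-y_l)<0$. The *strict rank distance* $d^{(1)}$ also counts pairs tied in exactly one of the two vectors. Let $\mathcal C_k(G)$ be the set of graphs obtained from $G$ by adding or removing at most $k$ links. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 1.** *HITS* tolerates *$k=k(n)$ changes if w.h.p. $\max_{G'\in\mathcal C_k(G)}d^{(1)}(v,v')=o(1)$. It is* rank stable *w.h.p. if it tolerates every fixed $k$. We say that $k$ changes* overturn *HITS if, for some constant $c_0>0$, w.h.p. $\max_{G'\in\mathcal C_k(G)}d^{(0)}(v,v')\ge c_0$.*

The first assumption below is that of [6]. The second is ours.

**Assumption 1.** $\sigma=\omega(\sqrt n)$.

**Assumption 2.** *There is a constant $\varepsilon>0$ such that $h_ia_j\le1-\varepsilon$ for all $i,j$.*

Assumption 1 is in force throughout. We will often use
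$$\min\{\|h\|^2,\|a\|^2\}\ge\sigma^2/n\to\infty,\qquad \|h\|^2\le H\le\sqrt n\|h\|,\qquad A\le\sqrt n\|a\|.$$
The letter $C$ denotes constants, and $O_P,o_P$ denote orders in probability.

## 4 Rank stability on the class of product graphs

We attach a scale to each node, determined by the best hub that points to it. We show that the adversary moves most weights by much less than this scale, and that most pairs of weights are separated on this scale.

### 4.1 Mathematical tools

**Regular matrices.** For an absolute constant $C_1$, the event $\mathcal E=\{\|R\|\le C_1\sqrt n\}$ has probability at least $1-2e^{-n}$ [13, Theorem 4.4.5]. Call a 0/1 matrix *regular* if it is within spectral distance $(C_1+2)\sqrt n$ of $ha^T$. On $\mathcal E$, every 0/1 matrix differing from $W$ in at most $2n$ entries is regular. By the inequalities of Weyl and Wedin [12], regular matrices $W,W'$ have second singular value $O(\sqrt n)$ and satisfy
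$$s=(1+o(1))\sigma,\qquad \|u-\hat h\|+\|v-\hat a\|=o(1),\qquad \|u-u'\|+\|v-v'\|=O(\|W-W'\|/\sigma).$$

**Sums of independent variables.** If $Y$ is a sum of independent variables in $[0,1]$, then
$$\mathbb Ee^Y\le e^{2\mathbb EY},\qquad\text{so}\qquad \Pr[Y>2\mathbb EY+3\ln n]\le n^{-3}.\tag{1}$$
We also use the Kolmogorov–Rogozin inequality in the following form [7].

**Theorem 1.** *Let $\xi_i$ be independent indicators with means $p_i$. For all real $b_i,x$ and all $t>0$,*
$$\Pr\Big[\big|\textstyle\sum_i b_i\xi_i-x\big|\le t\Big]\le C\Big(\sum_i p_i(1-p_i)\min\{1,b_i^2/t^2\}\Big)^{-1/2}.$$

**Singular vectors.** The next three lemmas refine the norm estimates above.

**Lemma 1.** *Let $W$ and $W'=W+E$ be regular, and put $y=Ev'/s'+WE^Tu'/s'^2$. Then $u'=\kappa u+y+\rho$, where $\kappa=1+o(1)$ and $\|\rho\|\le2\|By\|/\sigma^2$.*

PROOF: We have $s'^2u'=WW'^Tu'+s'Ev'$, that is, $u'=Bu'/s'^2+y$. Write $B=s^2uu^T+B_\perp$, and take $\kappa=(s/s')^2\,u\cdot u'$ and $\rho=B_\perp u'/s'^2$. Since $B_\perp u=0$, we get $\rho=B_\perp(y+\rho)/s'^2$. Now use $\|B_\perp\|=o(\sigma^2)$ and $\|B_\perp y\|\le\|By\|$. □

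**Lemma 2.** *Let $W^\circ$ be obtained from $W$ by zeroing a set $J$ of one or two columns, and suppose that both matrices are regular. Put $w=\sum_{j\in J}w_j$ and $d=\|w\|_1$. Then $w\cdot u=(1+o(1))\,w\cdot u^\circ$ and*
$$\|u-(u\cdot u^\circ)u^\circ\|\le3\sqrt d\,(w\cdot u^\circ)/\sigma^2 .$$

PROOF: Project the identity $(s^2I-B^\circ)u=\sum_{j\in J}(w_j\cdot u)w_j$ orthogonally to $u^\circ$. This gives $\|u-(u\cdot u^\circ)u^\circ\|\le2\sqrt d\,(w\cdot u)/\sigma^2$. As $\|w\|\le\sqrt{2d}$ and $d\le2n$, it follows that $|w\cdot u-(u\cdot u^\circ)\,w\cdot u^\circ|\le o(1)\,w\cdot u$. Both claims follow because $u\cdot u^\circ=1-o(1)$. □

**Lemma 3.** *Uniformly in $i$:*

*(a) $\mathbb E[u_i\mathbf 1_{\mathcal E}]\le2\hat h_i$.*

*(b) $\Pr[u_i<\hat h_i/2]\le C/(h_i\|a\|^2)+o(1)$.*

*(c) W.h.p. $\|u\|_\infty\le C\sqrt\Lambda/\|h\|$ and $\|v\|_\infty\le C\sqrt\Lambda/\|a\|$.*

PROOF: Let $v^{(i)}$ be the right singular vector after row $i$ is zeroed. It is independent of $W_i$. On $\mathcal E$, Lemma 2 applied to $W^T$ gives $u_i=(1+o(1))\,W_i\cdot v^{(i)}/\sigma$. Given the other rows, $W_i\cdot v^{(i)}$ has mean at most $h_i\|a\|$. This proves (a).

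By Hoeffding's inequality, it exceeds this mean by $\sqrt{\ln n}\le\sqrt\Lambda\|a\|$ with probability at most $n^{-2}$. This proves (c) for $u$, and $v$ is symmetric.

For (b), fix the other rows so that the zeroed matrix is regular. The smaller sum $\sum_mW_{im}\min\{v^{(i)}_m,\hat a_m\}$ has mean $(1-o(1))h_i\|a\|$ and variance at most $h_i$. Apply Chebyshev's inequality. □

Our last tool finds a scale at which a weighted sum has many terms.

**Lemma 4.** *Let $x_1,\dots,x_N\in(0,X]$ with $N\le n$, let $q,t>0$, and put $\mu=q\sum x_m^2$. There is $T\ge t$ such that*
$$\frac q{T^2}\sum_{x_m\le T}x_m^3\ \ge\ \frac1{16}\min\Big\{\frac\mu X,\ \frac{\mu^{3/2}}{t^2\sqrt{qn}}\Big\}.$$

PROOF: If the terms $x_m\le t$ carry half of $\sum x_m^2$, take $T=t$ and apply $\sum x_m^3\ge(\sum x_m^2)^{3/2}/\sqrt n$ to them. Otherwise divide the terms above $t$ into classes $(T/2,T]$, for $T=X,X/2,X/4,\dots$. These values of $T$ sum to $2X$, so some class has $q\sum x_m\ge\mu/(4X)$. Its $T$ works. □

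### 4.2 The effect of link changes

Permuting the rows of $W$ does not change $v$, so assume $h_1\ge\dots\ge h_n$. Put
$$g_i=h_i+H/n,\qquad S_i=\sum_{i'\ge i}g_{i'}^2 .$$
Then $g_i\le2$ and $\|g\|\le2\|h\|$. For a set $J$ of one or two nodes, the *first row* of $J$ is the least $i$ that links to a node of $J$. With this $i$, define
$$\tau_J=g_i+S_i\sum_{j\in J}a_j,\qquad\text{and let}\qquad \phi(\tau)=\frac{\sqrt\tau+\tau}{\|h\|\sqrt n}.$$
If $J$ has no in-links, set $\tau_J=0$. Note that $\tau_j,\tau_l\le\tau_{jl}$.

**Proposition 1.** *Let $1\le k=o(n)$ and suppose that $\eta=\Lambda^2k\sqrt n/\sigma^2\to0$. W.h.p., for every $G'\in\mathcal C_k(G)$ there is $\kappa=1+o(1)$ such that*
$$|s'v'_j-\kappa sv_j|\le\sqrt\eta\;\phi(\tau_j)$$
*for all but $o(n)$ nodes $j$. The $o(\cdot)$ terms are uniform in $G'$.*

PROOF: *Step 1: the hub vector.* Let $\psi_i=\sqrt{S_i}+g_i\|h\|$, which is nonincreasing in $i$, and let $f_i=g_i/\psi_i\le1/\|h\|$. We claim that w.h.p., for all $i$ and $m$,
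$$\|Be_i\|\le C\Lambda\sigma\|a\|,\qquad \|W^Tw_m\|\le C\Lambda\sigma\|h\|,\qquad f\cdot w_m\le C\Lambda\|h\|.\tag{2}$$
By (1), $B_{ii}\le2A+3\ln n$ and $B_{i'i}\le2h_{i'}\|a\|^2+3\ln n$ for $i'\ne i$. Since $\sqrt n\ln n\le\Lambda\sigma\|a\|$, the first bound follows. The second is symmetric. For the third, $f\cdot w_m$ has mean at most $\sum_ig_i^2/\sqrt{S_i}\le2\sqrt{S_1}\le4\|h\|$. Apply (1) to $\|h\|\,f\cdot w_m$ and use $\ln n\le\Lambda\|h\|^2$.

Assume $\mathcal E$, (2) and Lemma 3(c). Let $E=W'-W$, so $\|E\|\le\sqrt k$. Split the vector $y$ of Lemma 1 as $x+\tilde y$, where $x=Ev/s'+WE^Tu/s'^2$. Since $\|u-u'\|$ and $\|v-v'\|$ are $O(\sqrt k/\sigma)$, we have $\|\tilde y\|=O(k/\sigma^2)$. Moreover,
$$\|Ev\|_1\le Ck\sqrt\Lambda/\|a\|,\qquad \|E^Tu\|_1\le Ck\sqrt\Lambda/\|h\|.$$
With (2), these give $\|Bx\|\le C\Lambda^2k$ and $\sum_if_i|x_i|\le C\Lambda^2k/\sigma^2$. Setting $z=\tilde y+\rho$, Lemma 1 yields
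$$u'-\kappa u=x+z,\qquad \sum_if_i|x_i|\le\frac{C\eta}{\sqrt n},\qquad\|z\|\le\frac{C\eta}{\sqrt n}.\tag{3}$$

*Step 2: good columns.* Put $K=\eta^{-1/10}$. Sort the columns with $a_j>0$ by decreasing $a_j$, and let $L_{ij}=\sum_{l\le j}W_{il}/a_l$. A nonempty column $j$ with first row $i(j)$ is *good* if

1. $L_{ij}\le Kng_i$ whenever $W_{ij}=1$,
2. $a_j\sum_{i<i(j)}h_i\le K$, and
3. $w_j\cdot g\le K\tau_j$.

Given $W_{ij}=1$, (1) shows that $\mathbb Ee^{a_jL_{ij}}\le e^{1+2a_jnh_i}$. Since $Kng_i\ge2nh_i+KH$, condition 1 fails with probability at most $\sum_ih_ia_je^{1-Ka_jH}\le1/K$. Condition 2 fails with probability at most $e^{-K}$. Given the first row, $w_j\cdot g$ has mean at most $\tau_j$, so condition 3 fails with probability at most $1/K$. Thus w.h.p. all but $o(n)$ nonempty columns are good. This event does not depend on $G'$.

Applying condition 1 to the last good column that row $i$ links to gives $\sum_{j\text{ good}}W_{ij}/a_j\le Kng_i$. Hence, for *every* vector $b\ge0$, all but $n/K$ good columns satisfy
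$$w_j\cdot b\le K^2a_j\,(g\cdot b).\tag{4}$$

*Step 3: the authority weights.* Take a good column $j$ that satisfies (4) both for $b_i=|x_i|/\psi_i$ and for $b_i=z_i^2/g_i$. Let $i=i(j)$ and $\tau=\tau_j$. We use (3), together with the monotonicity of $\psi$ for $x$, and with Cauchy–Schwarz and condition 3 for $z$. This gives
$$|w_j\cdot x|\le CK^2\eta\,a_j\psi_i/\sqrt n,\qquad |w_j\cdot z|\le CK^{3/2}\eta\sqrt{a_j\tau/n}.$$
Condition 2 implies $a_j\|h\|^2\le K+\tau$. Also $a_jS_i\le\tau$ and $g_i\le\min\{2,\tau\}$. So both $\|h\|a_j\psi_i$ and $\|h\|\sqrt{a_j\tau}$ are at most $CK(\sqrt\tau+\tau)$, and
$$|w_j\cdot(u'-\kappa u)|\le CK^3\eta\,\phi(\tau)\le\sqrt\eta\,\phi(\tau).$$
This bound is trivial for empty columns. Its left side equals $|s'v_j'-\kappa sv_j|$ unless $j$ is one of the at most $k$ changed columns. □

### 4.3 Separation of the weights

Two weights can be separated for two reasons. If many hubs contribute to them, the random choice of these hubs is enough. If only a few do, the separation must come from the out-links of one hub. The following lemma covers the second case, and is proved in Appendix A.

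**Lemma 5.** *Suppose that Assumptions 1 and 2 hold, $h_i\|a\|^2\to\infty$, and $0<t=o(\sqrt{h_i/n})$. Let $c$ be a random vector independent of $W$, with $|c_i|=1$ and $\mathbb E|c_{i'}|\le Ch_{i'}/\|h\|^2$ for $i'\ne i$. Then $\Pr[\,\|h\|\,|c\cdot u|\le t\,]\to0$.*

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, and let $0<\delta=o(1)$. Choose a pair $j\ne l$ uniformly at random. Put $c=w_j-w_l$, and obtain $W^\circ$ by zeroing these two columns. W.h.p., either both columns are empty, or $|c\cdot u|>\delta\phi(\tau_{jl})$ and $c\cdot u$ has the sign of $c\cdot u^\circ$.*

PROOF: Write $\tau=\tau_{jl}$, $q=a_j+a_l$, $w=w_j+w_l$ and $d=d_j+d_l$. Given the pair, $W^\circ$ is independent of the two columns. It is itself a product graph satisfying both assumptions, since $\|a\|^2$ drops by at most 2.

By Lemma 2, on $\mathcal E$,
$$|c\cdot u-(u\cdot u^\circ)\,c\cdot u^\circ|\le3d\,(w\cdot u^\circ)/\sigma^2 .$$
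We have $\mathbb Ed=2HA/n\le2\sigma$. Conditioning on the first row and applying Lemma 3(a) to $W^\circ$ gives $w\cdot u^\circ=O_P(\tau/\|h\|)$. The right side is therefore $O_P(\sqrt n/\sigma)\,\phi(\tau)$. After enlarging $\delta$, it suffices to prove, for every $\delta=o(1)$ and uniformly over fixed pairs, that
$$\Pr\big[\tau>0\text{ and }|c\cdot u^\circ|\le\delta\phi(\tau)\big]\to0.\tag{5}$$

Fix $\gamma\in(0,1/10)$. Let $H_{<i}$ and $H_{>i}$ be the sums of $h$ over the rows before and after $i$. Call $i$ *typical* if $qH_{<i}\le1/\gamma$ and $H_{>i}\ge2\gamma H$. The first row of the pair equals $i$ with probability at most $qh_ie^{-qH_{<i}}$. The rows with $H_{>i}<2\gamma H$ have total $h$ at most $3\gamma H$, and each has $H_{<i}\ge H/2$. So the first row exists and is not typical with probability at most
$$e^{-1/\gamma}+3\gamma qHe^{-qH/2}\le4\gamma .$$

As $\gamma$ is arbitrary, we may condition on a typical first row $i$, and let constants depend on $\gamma$. The later rows keep their distribution. Put $\mu=q\sum_{i'>i}h_{i'}^2$. Typicality gives $h_i\ge2\gamma H/n$ and $\sum_{i'>i}h_{i'}^2\ge(2\gamma H)^2/n$, whence $\tau=O(h_i+\mu)$. We must show that $\|h\||c\cdot u^\circ|\le t$ has probability $o(1)$, where $t=\delta(\sqrt\tau+\tau)/\sqrt n$. Take the worst $j,l,i$ for each $n$. Passing to subsequences leaves two cases.

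*Case 1: $\mu/h_i\to\infty$.* The rows after $i$ with $h_{i'}<\gamma H/n$ have total $h$ at most $\gamma H$, and the other rows after $i$ have total at least $\gamma H$. The latter therefore carry at least half of $\mu$. Each of them has $h_{i'}\|a\|^2\ge\gamma\sigma^2/n\to\infty$. By Lemma 3(b) and Markov's inequality, w.h.p. those that also have $u^\circ_{i'}\ge\hat h_{i'}/2$ carry a third of $\mu$.

Fix such a $W^\circ$, and apply Lemma 4 to these $h_{i'}$ with $X=h_i$. Since $t^2=O(\delta^2\mu(1+\mu)/n)$, the left side $V$ in that lemma satisfies
$$V=\Omega\Big(\min\Big\{\frac\mu{h_i},\ \frac{\sqrt{\mu n/q}}{\delta^2(1+\mu)}\Big\}\Big).$$
If $\mu\le1$, then $\mu n/q\ge h_in/2\ge\gamma H\ge1$. If $\mu>1$, then $\mu\le qn$ and $q\le2$ give $\sqrt{\mu n/q}/(1+\mu)\ge1/4$. Hence $V\to\infty$.

Say $a_j\ge q/2$, and condition on everything except the entries $W_{i'j}$ in the selected rows. Their coefficients in $\|h\|\,c\cdot u^\circ$ are at least $h_{i'}/2$. The sum in Theorem 1 is thus at least $\varepsilon V/8$, and the probability tends to 0.

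*Case 2: $\mu=O(h_i)$.* Now $t=o(\sqrt{h_i/n})$ and $q\|h\|^2\le1/\gamma+2+\mu=O(1)$. The conditional probability that row $i$ links to both nodes is at most $q=o(1)$. Otherwise $|c_i|=1$, and $\mathbb E|c_{i'}|\le qh_{i'}$ for $i'\ne i$. Finally, $h_i\|a\|^2\ge2\gamma\sigma^2/n\to\infty$. Lemma 5 applied to $W^\circ$ completes the proof of (5). □

### 4.4 Rank stability of HITS

**Theorem 2.** *Subject to Assumptions 1 and 2, HITS tolerates*
$$k=o\Big(\min\Big\{\frac{\sigma^2}{\Lambda^2\sqrt n},\ n\Big\}\Big)$$
*changes on $\mathcal G_n^p(h,a)$. In particular, it is rank stable w.h.p. If $\sigma\ge\sqrt{n\ln n}$, it tolerates $o(\min\{\sigma^2/\sqrt n,n\})$ changes.*

PROOF: Apply Proposition 2 with $\delta=5\sqrt\eta$. W.h.p., all but $o(n^2)$ pairs either have $\tau_{jl}=0$ or satisfy $s|v_j-v_l|>5\sqrt\eta\,\phi(\tau_{jl})$. Given $G'$, discard also the $o(n^2)$ pairs containing an exceptional node of Proposition 1. The remaining pairs satisfy
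$$|s'(v'_j-v'_l)-\kappa s(v_j-v_l)|\le2\sqrt\eta\,\phi(\tau_{jl}).$$
Each is therefore tied in both graphs or has the same strict order in both. The last two statements follow from $\Lambda\le1+\ln n$ and $\Lambda\le2$ respectively. □

Theorem 2 applies to both case studies of [6]. On directed Erdős–Rényi graphs with $\sqrt{\ln n/n}\le p\le1-\varepsilon$, HITS tolerates $o(\min\{n^{3/2}p^2,n\})$ changes. For $h_i=\Theta(1)$ and Zipfian $a_j=(1-\varepsilon)j^{-\beta}$ with $0<\beta<1/2$, it tolerates $o(\min\{n^{3/2-2\beta},n\})$ changes.

## 5 Lower bounds

Both constructions have $r$ hubs, a dense *core* of authorities that makes $\sigma$ large, and many *leaves* of constant expected in-degree. A leaf is *private* to hub $i$ if $i$ is its only in-neighbor. It then has weight $u_i/s$, so reordering the hubs reorders their private leaves.

### 5.1 Optimality of Theorem 2

**Theorem 3.** *For every $\sigma=\omega(\sqrt n)$ with $\sigma\le n/3$, there are $h,a$ with $\|h\|\|a\|=\sigma$ and all $h_ia_j\le1/2$, such that $O(\min\{\sigma^2/\sqrt n,n\})$ changes overturn HITS.*

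PROOF: Let $r=\lceil8\sigma^2/n\rceil$. Set $a_j=1$ on $\lceil n/2\rceil$ core nodes and $a_j=1/r$ on the other nodes, the leaves. Set $h_i=p$ for $i\le r$ and $h_i=0$ otherwise, with $p$ chosen to give the prescribed $\sigma$. Then $p\le1/2$ and $p\to1/2$.

Suppose first that $r>\sqrt n$. W.h.p. there are $\Omega(n)$ leaves of in-degree 0 and $\Omega(n)$ of in-degree 1. Add a link from hub 1 to each leaf of the first kind, and delete the link to each leaf of the second kind. W.h.p. any two hubs share a core node, so all hubs have positive hub weight in both graphs. These at most $n$ changes reverse $\Omega(n^2)$ pairs.

Now let $r\le\sqrt n$, and split the hubs into halves $I_1,I_2$. For $\nu=1,2$, obtain $G_\nu$ by adding random links to $G$, so that $G_\nu$ is a product graph with $h_i$ raised to $p(1+K/\sqrt n)$ on $I_\nu$. Here $K$ is a constant. W.h.p. at most $Kr\sqrt n$ links are added, and $O(\sqrt n)$ of them go to leaves.

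Let $h'$ be the hub parameters of $G_\nu$. Restricted to the hubs, its matrix $B'$ is
$$\|a\|^2h'h'^T+\operatorname{diag}(h'_iA-h_i'^2\|a\|^2)+Z,$$
where each entry of $Z$ is a centered sum of $n$ independent indicators. These entries have second moment at most $n$ and fourth moment $O(n^2)$, and entries with disjoint index sets are independent. So $\|Z\|_F^2$ has mean at most $r^2n$ and variance $O(r^3n^2)$, and w.h.p. $\|Z\|\le2r\sqrt n$. The diagonal term is within $o(r\sqrt n)$ of a multiple of the identity. The first term has norm at least $rn/9$. The Davis–Kahan theorem [12] gives $\|u'-\hat h'\|\le C_0/\sqrt n$, with $C_0$ independent of $K$.

The two values of $\hat h'$ on the hubs differ by $(1+o(1))K/\sqrt{rn}$. For $K=10C_0$, at most $r/10$ coordinates of $u'$ fail to lie strictly on the correct side of their midpoint. Hence there are subsets of $I_1$ and $I_2$, each of size at least $r/4$, such that every hub of the first outweighs every hub of the second in $G_1$, and conversely in $G_2$.

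Each hub has $(e^{-1/2}/4+o(1))n/r$ private leaves in expectation, and w.h.p. all hubs have at least $n/(10r)$. Thus $\Omega(n^2)$ pairs of private leaves have opposite strict orders in $G_1$ and $G_2$. By Proposition 2, only $o(n^2)$ of them are tied in $G$. One of $G_1,G_2$ reverses at least half of the rest. □

### 5.2 Links of probability one

In the last construction, the adversary pays for the random fluctuation of each hub's links into the core. A deterministic core removes this protection.

**Theorem 4.** *There are $h,a\in[0,1]^n$ with $\sigma=\Theta(n^{3/4})$ such that, for every $k=\omega(n^{1/4})$, $k$ changes overturn HITS.*

PROOF: Let $h_i=1$ for $i\le r=\lfloor\sqrt n\rfloor$ and $h_i=0$ otherwise. Set $a_1=a_2=1/2$, set $a_j=1$ on $N=\lceil n/2\rceil$ core nodes, and set $a_j=1/r$ on the remaining nodes, the leaves. We may assume $k=o(r)$. For $\nu=1,2$, obtain $G_\nu$ by adding $k$ links from hubs to node $\nu$.

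In any of the three graphs, rescale $u$ to have sum $r$. For a hub $i$,
$$s^2u_i=Nr+W_{i1}(w_1\cdot u)+W_{i2}(w_2\cdot u)+\sum_{j\text{ leaf}}W_{ij}(w_j\cdot u).$$
Put $\ell_i=\sum_{j\text{ leaf}}W_{ij}d_j$. By (1), w.h.p. $\ell_i=O(r\ln n)$ for all $i$. Since $s^2\ge Nr$, the equation first gives $\max_iu_i=O(1)$, and then $u_i=1+O(\ln n/n)$ for all hubs. Substituting back,
$$s^2u_i=Nr+W_{i1}d_1+W_{i2}d_2+\ell_i+o(1).\tag{6}$$

The $\ell_i$ have a common mean and variance $O(n/r)=O(r)$, while $k=\omega(\sqrt r)$. So w.h.p. all but $o(r)$ of them lie within $k/5$ of this mean, and $|d_1-d_2|\le k/5$ in $G$. Discard the exceptional hubs and those that receive a new link. There remain $(1/4-o(1))r$ hubs linking to node 1 but not node 2, and as many linking to node 2 but not node 1. By (6), the first group outweighs the second in $G_1$, and conversely in $G_2$.

A tie in $G$ between hubs $i,i'$ of these two kinds requires $d_1-d_2=\ell_{i'}-\ell_i$, since both sides are integers. Given the leaf columns and rows $i,i'$, this has probability $O(r^{-1/2})$. So w.h.p. only $o(r^2)$ such pairs are tied, and one of $G_1,G_2$ reverses $\Omega(r^2)$ pairs of hubs. W.h.p. every hub has $\Omega(n/r)$ private leaves, which completes the proof. □

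## 6 Rank similarity of HITS and INDEGREE

The similarity theorem of [6] requires Assumption 1 and $H\|a\|=\omega(\sqrt n\ln n)$. We now show that no lower bound on $\sigma$ of order $o(n)$ upgrades it to rank similarity. In our example, most of the evidence about $a$ comes from weak hubs, which HITS nearly ignores.

**Theorem 5.** *Let $\mathbf d$ be the vector of in-degrees.*

*(a) For every $\sigma$ that is $\omega(\sqrt n)$ and $o(n)$, there are $h,a$ with $\|h\|\|a\|=\sigma$, $H\|a\|=\omega(\sqrt n\ln n)$ and all $h_ia_j\le1/2$, such that w.h.p.*
$$d^{(1)}(\mathbf d,a)=o(1),\qquad d^{(0)}(v,a)=\tfrac12+o(1),\qquad d^{(0)}(v,\mathbf d)=\tfrac12+o(1).$$

*(b) For all $h,a$ satisfying Assumptions 1 and 2, $\mathbb E\,d^{(0)}(v,\mathbf d)\le\frac12+o(1)$.*

PROOF: (a) Let $r=\lceil16\sigma^2/n\rceil$. Set $h_i=1$ for $i\le r$ and $h_i=(r/n)^{3/4}$ otherwise. Then $\|h\|^2=(1+o(1))r$ and $H=(1+o(1))r^{3/4}n^{1/4}$. Put $\theta=(rH)^{-1/4}$, so that $\theta\sqrt r\to0$ and $\theta\sqrt H\to\infty$. Let $a_j=q(1+\theta j/n)$, with $q$ chosen to give the prescribed $\sigma$. Then $q\to1/4$, and the stated conditions hold.

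For $j<l$, the difference $d_l-d_j$ has mean $qH\theta(l-j)/n$ and variance $O(H)$. It is positive w.h.p., uniformly over $l-j\ge n(\theta\sqrt H)^{-1/2}$. This proves the first claim.

Let $e$ be the normalized indicator of the first $r$ rows. On $\mathcal E$ we have $\|u-e\|=o(1)$, and
$$sv=W^Te+\big(h\cdot(u-e)\big)a+R^T(u-e).$$
The coordinates of the middle term differ by $o(\theta\sqrt r)$. The last term has norm $o(\sqrt n)$, so it is $o(1)$ on all but $o(n)$ coordinates.

The variables $Z_j=w_j\cdot e$ are independent, and $Z_j-q\sqrt r$ converges to the normal law $N(0,3/16)$, uniformly in $j$. So w.h.p. $v$ and $Z$ order all but $o(n^2)$ pairs alike. The fraction of pairs $j<l$ with $Z_j>Z_l$ has mean $1/2+o(1)$ and variance $O(1/n)$. This proves the second claim, and the third follows from the first two.

(b) By Proposition 2, for a random pair we may replace $v_j-v_l$ by $X=c\cdot u^\circ$. Condition on the pair and on $W^\circ$, and say $a_j\ge a_l$. Both $X$ and $Y=d_j-d_l$ are nondecreasing functions of the independent variables $c_i$. Let $x_\pm=\Pr[\pm X>0]$ and $y_\pm=\Pr[\pm Y>0]$. Since $c$ stochastically dominates $-c$, we have $x_+\ge x_-$ and $y_+\ge y_-$. Harris's correlation inequality gives
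$$\Pr[XY<0]\le x_+y_-+x_-y_+\le\tfrac12(x_++x_-)(y_++y_-)\le\tfrac12 .\qquad□$$

## 7 Conclusions

For product graphs with link probabilities bounded away from 1 and $\sqrt{n\ln n}\le\sigma\le n/3$, we determined the worst-case number of link changes that the HITS ranking tolerates. It reaches the $o(n)$ changes that INDEGREE tolerates on every graph exactly when $\sigma=\Omega(n^{3/4})$.

Two questions remain. We do not know whether the factor $\Lambda^2$ in Theorem 2 is needed when $\sigma=o(\sqrt{n\ln n})$. We also do not know whether Assumption 1 alone implies rank stability, and if so, whether the exponent $1/4$ of Theorem 4 is the right one.

## A Proof of Lemma 5

We add random links to row $i$. They will be too few to change the distribution of the graph noticeably, but enough to move $c\cdot u$ by much more than $t/\|h\|$.

PROOF: *Choosing the columns.* Let $\zeta=o(1)$ be positive with $\zeta^2\ge\mathbb E\|v-\hat a\|^2$. Let $\mathcal M$ be the set of columns $m$ with
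$$a_m\ge\|a\|/(2\sqrt n)\qquad\text{and}\qquad\Pr[v_m<\hat a_m/2]\le\zeta .$$
Since $\sum_m\hat a_m^2\Pr[v_m<\hat a_m/2]\le4\zeta^2$, we have $\sum_{m\in\mathcal M}\hat a_m^2\ge3/4-4\zeta\ge1/2$.

Each coordinate of $W^Tw_m$ is a sum of independent indicators. So for $m\in\mathcal M$,
$$\mathbb E\|W^Tw_m\|^2\le a_m^2\sigma^2\|h\|^2+a_mA\|h\|^2+a_m^2H^2+a_mH\le2\sigma^4\hat a_m^2,\tag{7}$$
where we used $A\le2na_m$, $H^2\le n\|h\|^2$ and $a_mH\ge1$.

Apply Lemma 4 to $(a_m)_{m\in\mathcal M}$ with $X=1$, $q=h_i$ and threshold $t\|a\|^2$. It gives $T\ge t\|a\|^2$. Put $p_m=h_ia_m$. Put $b_m=a_m/T$ if $m\in\mathcal M$ and $a_m\le T$, and $b_m=0$ otherwise. Then
$$V=\sum_mp_mb_m^2=\Omega\Big(\min\Big\{h_i\|a\|^2,\ \frac{h_i}{t^2n}\Big\}\Big)\to\infty .$$

*Adding links.* In one *round*, mark each column $m$ independently with probability $V^{-3/4}p_mb_m$, and add the link $(i,m)$ if $m$ is marked and the link is absent. The marks are independent of $W$ and $c$. Let $W'$ be the result of a fixed number $\nu\ge1$ of rounds. The chi-square divergences between corresponding entries of $W'$ and $W$ sum to at most
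$$\sum_{p_m>0}(\nu V^{-3/4}p_mb_m)^2/p_m=\nu^2V^{-1/2}.$$
Hence the laws of $W$ and $W'$ are at total variation distance $o(1)$.

Let $\xi$ be the indicator vector of the marked columns, and $x\le\xi$ that of the new links. Put $D=TV^{1/4}/\|a\|$, so that $\mathbb E\,\hat a\cdot\xi\le\nu D$. By Assumption 2, $b\cdot x$ has mean at least $\varepsilon V^{1/4}$, and its variance is at most its mean. Thus w.h.p. $\hat a\cdot x\ge\varepsilon D/2$. The marked columns with $v_m<\hat a_m/2$ contribute at most $\zeta\nu D$ to this sum in expectation. Therefore w.h.p. $x\cdot v\ge\varepsilon D/5$.

*The shift.* Apply Lemma 1 to the change from $W'$ to $W=W'-e_ix^T$. Since $W'x=Wx+\|x\|_1e_i$, it gives
$$u=\kappa u'-\Delta e_i-\frac{u_i}{s^2}Wx+\rho,\qquad\Delta=\frac{x\cdot v}s+\frac{u_i\|x\|_1}{s^2}\ge\frac{\varepsilon D}{6\sigma}.$$
We have $u_i\le\sqrt n/s=o(1)$ and $\|B'e_i\|\le s'\sqrt n=o(\sigma^2)$. Since $(Wx)_i=0$, we also have $B'Wx=W'W^TWx$. By (7),
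$$\|W^TWx\|\le\sum_m\xi_m\|W^Tw_m\|=O_P(\sigma^2D).$$
The bound of Lemma 1 now yields $\|\rho\|=o_P(\Delta)$.

Next we average over $c$, which is independent of $W$ and $W'$. This gives
$$|c\cdot\rho|=O_P(\|\rho\|),\qquad \mathbb E|c\cdot Wx|\le C\,\mathbb E[h\cdot W\xi]/\|h\|^2\le C\nu\|a\|D .$$
As $\|a\|\le\sigma$, the terms $Wx\,u_i/s^2$ and $\rho$ both contribute $o_P(\Delta)$ to $c\cdot u$. So w.h.p.
$$\|h\|\,|c\cdot u-\kappa\,c\cdot u'|\ge\|h\|\Delta/2\ge\varepsilon V^{1/4}t/12=\omega(t).$$
In particular, the events $\|h\||c\cdot u|\le t$ and $\|h\||c\cdot u'|\le t$ occur together with probability $o(1)$.

*Conclusion.* Let $P=\Pr[\|h\||c\cdot u|\le t]$. Fix $N$, and consider this event after $0,1,\dots,N-1$ rounds. By the total variation bound, each of these $N$ events has probability $P+o(1)$. By the same bound and the previous paragraph, any two of them intersect with probability $o(1)$. Hence $NP\le1+o(1)$. Since $N$ is arbitrary, $P\to0$. □
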